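# Automata Teams Learn More than Single Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that voting increases the power of polynomial time automata inference, even when the target is one small *DFA*. If NP ≠ RP, single automata, teams with fair vote and teams with weighted vote form a strict hierarchy for the task of finding a small hypothesis consistent with a sample. Fair teams form in turn an infinite hierarchy according to their number of members. In particular, there is a class of *DFAs* that is PAC learnable by weighted teams, although no polynomial time learner for it can output one *DFA* that does noticeably better than a coin. We also show that weighted teams do not suffice for the class of all *DFAs*. This extends the theorem of Pitt and Warmuth to teams and to probabilistic automata.

**Keywords:** *DFA* learning, Automata teams, Weighted vote, NP-hardness.

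## 1 Introduction

Gold [11] proved that finding a minimum *DFA* consistent with a sample is NP-hard. Pitt and Warmuth [19] showed that the problem remains hard if the output may be any *NFA* of size polynomial in the optimum. In 2014, Chalermsook, Laekhanukit and Nanongkai [6] proved that *DFAs* are not PAC learnable by *DFAs* unless NP = RP. In all these results the hypothesis is one automaton.

Kearns and Valiant [17] showed, under cryptographic assumptions, that *DFAs* cannot be learned with any efficiently computable kind of hypothesis. A result of that type cannot tell whether one kind of hypothesis is better than another.

García, Vázquez de Parga, López and Ruiz [10] proposed to infer several automata and let them vote. In their experiments teams usually beat single automata, large teams beat small ones, and weighted vote clearly beat fair vote. This raises the question of whether the gain only compensates for the weakness of a greedy heuristic. When the target is a small *DFA*, a perfect hypothesis with one member exists, and a better algorithm might find it whenever a good team can be found.

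We prove that each of the three observations has a counterpart that holds against all polynomial time algorithms. Say that a class of *DFAs* is *fitted* by a kind of hypothesis if a consistent hypothesis of that kind, of polynomial size, can be found in polynomial time. Assuming NP ≠ RP, we obtain the following.

1. There is a class that is fitted, and hence PAC learned, by weighted teams. It is not fitted by fair teams, and it is not even weakly learnable by single *DFAs*.
2. For every $a\ge0$ there is a class that is fitted by fair teams of $O(n^{2a+16})$ members, but not by fair teams of $n^a$ members. The case $a=0$ separates fair teams from single automata.
3. The class of all *DFAs* is not fitted by weighted teams, nor by weighted automata with a threshold.

The lower bounds allow members of any polynomial size. The assumption is necessary, since every class is fitted by single *DFAs* if NP = RP.

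The model for such separations is the result of Pitt and Valiant [18] on $k$-term DNF and $k$-CNF; see also [1]. Goldmann, Håstad and Razborov [12] used a function with many binary scales to show that large weights *represent* more than small ones. We borrow the scales, but here every target has a representation of weight one and the difficulty is to *find* it. Hiding shares of the label behind gadgets that are expensive to open is an idea of Hirahara [15], and the linear equations we use come from Arora et al. [2]. The main new step is the Fourier analysis of Section 4, which defeats every small automaton while the learning problem remains a linear program.

## 2 Definitions and Notation

The alphabet is $\Sigma=\{0,1\}$ and *DFAs* are complete. We write $A(z)=1$ if $A$ accepts $z$, and $A(z)=-1$ otherwise. Let $[n]=\{1,\dots,n\}$ and $e(t)=\exp(2\pi \mathrm{i} t)$. The distance from a real $t$ to the nearest integer is $\|t\|$, and $\log$ has base 2. Summing a geometric series gives

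$$\Big|\frac1q\sum_{t=0}^{q-1}e(t\alpha)\Big|\le\min\Big(1,\frac1{2q\|\alpha\|}\Big).\tag{1}$$

**Definition 1.** A *weighted team* is a list of *DFAs* $A_1,\dots,A_k$, its *members*, with positive integer weights $w_1,\dots,w_k$. It accepts $z$ if $\sum_i w_iA_i(z)>0$. Its *weight* is $\sum_i w_i$. The team is *fair* if every $w_i$ is 1.

By repeating members, a team of weight $w$ becomes a fair team of $w$ members. The *size* of a hypothesis is the length of its binary description, which is at least its total number of states.

**Definition 2.** A *class* $\mathcal C$ gives, for each $n$, a length $N(n)=n^{O(1)}$ and a set $\mathcal C_n$ of *DFAs* with $n^{O(1)}$ states. It is *fitted* by a family $\mathcal H$ of hypotheses if there is a randomized polynomial time algorithm with the following property. On input $1^n$ and sets $D_+,D_-\subseteq\Sigma^{N(n)}$ consistent with an automaton of $\mathcal C_n$, it outputs with probability at least $2/3$ a consistent hypothesis of $\mathcal H$ of size $n^{O(1)}$.

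By Occam's razor [5], a class fitted by $\mathcal H$ is PAC learnable by $\mathcal H$ in polynomial time.

A class is *weakly learnable by DFAs* if there are a constant $c$ and an algorithm running in time $n^c$ that does the following. Given examples from any distribution on $\Sigma^{N(n)}$, labelled by an automaton of $\mathcal C_n$, it outputs with probability at least $2/3$ a *DFA* of error at most $1/2-n^{-c}$.

Our reductions place an NP-hard problem in BPP, which implies NP = RP. They stop the learner when it exceeds its time bound, and they use the following fact.

**Lemma 1.** *Suppose that every hypothesis of $\mathcal H$ of size at most $s$ has error at least $1/(8s)$ under a distribution on labelled words. Then, with probability at least $1-2^{-s}$, none of them is consistent with $24s^2$ independent examples.*

*Proof.* There are fewer than $2^{s+1}$ such hypotheses, and each is consistent with probability at most $\exp(-3s)$. ∎

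## 3 A Class Learned by Weighted Vote

Fix a polynomial time computable function $\ell=\ell(n)\in[n]$. Let $q$ be the least prime with $q\ge n$, so $q\le2n$. Put $R=n^4$ and $I=[n]\times[n]$.

A word consists of *levels* $j=0,1,\dots,\ell$, in this order. Level $j$ contains:

- An integer $p_{j,i}$ for each $i\in I$, written in two's complement with $\lceil\log(8n^6)\rceil+2$ bits.
- A *block* $(j,r,v)$ for each $r\in[R]$ and $v\in[n]$. The block lists numbers $x_{j,r,i}$ for $i=(v,1),\dots,(v,n)$, and afterwards numbers $y_{j,r,i}$ for the same indices. Each number has $\lceil\log q\rceil$ bits.

This fixes a polynomial length $N(n)$, and every word of that length can be read in this way. For $i\in I$, the *offset*, the *mask* and the *score* of the word are

$$p_i=\sum_j2^jp_{j,i},\qquad m_i=\sum_j2^j\sum_r(x_{j,r,i}\,y_{j,r,i}\bmod q),\qquad s_i=p_i+m_i .$$

**Definition 3.** For $\sigma:[n]\to[n]$, let $L_\sigma$ be the set of words $z\in\Sigma^{N(n)}$ such that $\sum_v s_{(v,\sigma(v))}(z)\ge0$.

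**Proposition 1.** *$L_\sigma$ is accepted by a DFA with $n^{O(1)}$ states.*

*Proof.* The sum is $\sum_j2^jV_j$, where $V_j$ depends only on level $j$ and has partial sums of absolute value $O(n^7)$. The automaton stores its position, the number being read, a partial sum and a carry. In block $(j,r,v)$ it also stores the single number $x_{j,r,(v,\sigma(v))}$ until the corresponding $y$ arrives.

The carries are $\kappa_0=0$ and $\kappa_{j+1}=\lfloor(\kappa_j+V_j)/2\rfloor$, and they are $O(n^7)$ in absolute value. Since $\kappa_{\ell+1}=\lfloor 2^{-\ell-1}\sum_j2^jV_j\rfloor$, the automaton accepts when $\kappa_{\ell+1}\ge0$. ∎

We denote by $\mathcal C^\ell$ the class of these automata.

A *feature of index $i$* is a bit of some $p_{j,i}$ or a bit of some $x_{j,r,i}y_{j,r,i}\bmod q$. There are polynomially many features. For each feature $f$ we can build a polynomial size *DFA* $A_f$ with $A_f(z)=2f(z)-1$. We have $s_i=\sum_f\lambda_ff$, summed over the features of index $i$, where each $\lambda_f$ is plus or minus a power of two. Let $S$ be the sum of $|\lambda_f|$ over all features. Then $S=O(2^\ell n^8)$, and $\sum_i|s_i(z)|\le S$ for every $z$.

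**Algorithm 1.** WeightedTeam$(1^n,D_+,D_-)$

1. By linear programming, find $c\in[0,1]^I$ with $\langle c,s(z)\rangle\ge0$ for $z\in D_+$ and $\langle c,s(z)\rangle\le-1$ for $z\in D_-$.
2. Set $C_i:=\lfloor4Sc_i\rfloor$ for every $i\in I$.
3. For each feature $f$ of index $i$, give $A_f$ the weight $w_f:=C_i\lambda_f$.
4. Give the automaton that accepts every word the weight $4S+\sum_fw_f$.
5. Drop the members of weight zero. Complement those of negative weight and change the sign of their weights. Return the team.

**Proposition 2.** *Algorithm 1 fits $\mathcal C^\ell$ by teams of weight $O(4^\ell n^{16})$.*

*Proof.* If the sample is consistent with $L_\sigma$, the indicator vector $c^\sigma$ of $\{(v,\sigma(v)):v\in[n]\}$ solves the linear program. The vote on $z$ equals $4S+2\langle C,s(z)\rangle$, which is within $2S$ of $4S+8S\langle c,s(z)\rangle$. It is therefore at least $2S$ on $D_+$ and at most $-2S$ on $D_-$. The weight is at most $4S+8S^2$. All weights have $O(n)$ bits, so the size is polynomial in $n$. ∎

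## 4 Single Automata Do Little Better than a Coin

An instance of *Label Cover* with $\Lambda$ labels is a bipartite graph with a map $\pi_{vv'}:[\Lambda]\to[\Lambda]$ for each edge $(v,v')$. A labelling $\sigma$ of the vertices *satisfies* the edge if $\pi_{vv'}(\sigma(v))=\sigma(v')$.

**Proposition 3.** [3, 20] *For every $K$ there is a $\Lambda$ such that it is NP-hard to distinguish* yes *instances, where some labelling satisfies all the edges, from* no *instances, where every labelling satisfies less than a fraction $1/K^2$ of them.*

The aim of this section is the following result.

**Proposition 4.** *Fix an integer $c\ge1$ and let $K=3c$. From a Label Cover instance as above, one can compute in polynomial time a polynomially bounded $n$ and an efficient sampler of labelled words $(z,b)\in\Sigma^{N(n)}\times\{\pm1\}$, with $b$ uniform, such that:*

1. *For a yes instance, some automaton of $\mathcal C_n^\ell$ always gives the label $b$.*
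2. *For a no instance, $|\mathbb E[b\,A(z)]|\le2^{1-\ell}$ for every DFA $A$ with at most $n^c$ states.*

Choose $n$ at least the number of vertices plus $\Lambda$ times the number of edges, and larger than a constant that depends on $\Lambda$. Number the vertices $1,2,\dots$ Let $\mathbf 1_i$ denote the unit vectors of $\mathbb Z^I$, and put $u_v=\sum_{a\le\Lambda}\mathbf 1_{(v,a)}$ and $u=u_1$. The *constraints* are the vectors

$$u_v-u\qquad\text{and}\qquad \mathbf 1_{(v',a')}-\sum_{a:\,\pi_{vv'}(a)=a'}\mathbf 1_{(v,a)} .$$

There is one of the first kind for each vertex $v$, and one of the second kind for each edge $(v,v')$ and label $a'$. So there are at most $n$ constraints, all with entries in $\{0,\pm1\}$.

The sampler chooses $b$ uniformly. It chooses all the numbers $x_{j,r,i}$ and $y_{j,r,i}$ independently and uniformly in $\{0,\dots,q-1\}$. We call this collection $\xi$; it determines the mask vector $m$. In the same way it chooses numbers $t_{j,r,\gamma}$ for every $j$, $r$ and constraint $\gamma$. It then sets

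$$g=\sum_{j,r,\gamma}2^jt_{j,r,\gamma}\,\gamma,\qquad Z=g-m,\qquad p=\begin{cases}Z&\text{if }b=1,\\ Z-u&\text{if }b=-1.\end{cases}$$

We have $|p_i|\le2^{\ell+1}Rq(n+1)\le2^{\ell+3}n^6$. Thus $p$ lies in a fixed box $B\subset\mathbb Z^I$ with $2^{O(n^3)}$ points. To write $p$ in the word, take the $\ell$ bits of $p_i\bmod 2^\ell$ as $p_{0,i},\dots,p_{\ell-1,i}$, and let $p_{\ell,i}=\lfloor p_i/2^\ell\rfloor$. The word $z$ is determined by $p$ and $\xi$. Its score vector is $g$ if $b=1$ and $g-u$ if $b=-1$.

*Example 1.* Take two vertices and two labels, with one edge that demands equal labels and another that demands different labels. No labelling satisfies both. However, the vector with all four relevant entries equal to $1/2$ is orthogonal to the constraints and has inner product 1 with $u$. It solves the linear program of Algorithm 1 for every sample. A team can thus spread its vote over all the labels of a vertex. One automaton would have to store a number $x$ for each of them at the same time.

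The next lemma will give the cost of storing these numbers.

**Lemma 2.** *Let $G_\alpha$ be the matrix with entries $\frac1q e(\alpha\,(xy\bmod q))$, for $0\le x,y<q$. Its spectral norm is at most 1, and also at most*

$$\frac1{2q\|\alpha\|}+\frac{3+\ln q}{\sqrt q}.$$

*Proof.* The Frobenius norm is 1. For the second bound, expand $e(\alpha t)=\sum_{k=0}^{q-1}\phi_k\,e(kt/q)$ for $0\le t<q$. By (1), $|\phi_k|\le\min(1,1/(2q\|\alpha-k/q\|))$. The points $\alpha-k/q$ are equally spaced modulo 1, so $\sum_k|\phi_k|\le2+\sum_{h=1}^{q}1/h\le3+\ln q$. The matrix with entries $\frac1qe(kxy/q)$ has norm 1 if $k=0$. Otherwise its rows are orthogonal and its norm is $q^{-1/2}$. The triangle inequality gives the bound. ∎

Fix a no instance and a *DFA* $A$ with at most $n^c$ states. For $p\in B$, let $A_p(\xi)$ be the answer of $A$ on the word determined by $p$ and $\xi$. Define a finitely supported function on $\mathbb Z^I$ by

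$$F_p(p')=\mathbb E\big[A_p(\xi)\,1_{Z=p'}\big].$$

Here $p$ is fixed. Since $g$ and $\xi$ are independent, its Fourier transform at $\theta\in(\mathbb R/\mathbb Z)^I$ is

$$\widehat F_p(\theta)=\sum_{p'}F_p(p')\,e(-\langle\theta,p'\rangle)=\mathbb E\big[e(-\langle\theta,g\rangle)\big]\cdot\mathbb E\big[A_p(\xi)\,e(\langle\theta,m\rangle)\big].\tag{2}$$

**Lemma 3.** *If $\|\langle\theta,u\rangle\|\ge2^{-\ell-2}$, then $|\widehat F_p(\theta)|\le2^{-R}$.*

*Proof.* Let $j\ge0$ be least with $2^j\|\langle\theta,u\rangle\|\ge1/4$. Then $j\le\ell$ and this product is at most $1/2$. So $\alpha=2^j\theta$ satisfies $\|\langle\alpha,u\rangle\|\ge1/4$. Put $\tau=1/(16\Lambda^2)$. Both factors of (2) have modulus at most 1, and we show that one of them has modulus at most $2^{-R}$.

*Case 1: some constraint $\gamma$ has $\|\langle\alpha,\gamma\rangle\|\ge\tau$.* The first factor is a product over the independent variables $t$. By (1), each of the $R$ variables $t_{j,r,\gamma}$ contributes at most $1/(2q\tau)\le1/2$.

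*Case 2: every constraint has $\|\langle\alpha,\gamma\rangle\|<\tau$.* Give each vertex $v$ the list of labels $a$ with $\|\alpha_{(v,a)}\|\ge\tau$, and consider an edge $(v,v')$. We have $\|\langle\alpha,u_{v'}\rangle\|\ge1/4-\tau\ge1/8$, so some $a'$ has $\|\alpha_{(v',a')}\|\ge1/(8\Lambda)$. The constraint for this edge and $a'$ gives

$$\Big\|\sum_{a:\,\pi_{vv'}(a)=a'}\alpha_{(v,a)}\Big\|\ge\frac1{8\Lambda}-\tau\ge\frac1{16\Lambda}.$$

Hence some $a$ with $\pi_{vv'}(a)=a'$ is in the list of $v$, and $a'$ is in the list of $v'$. If all lists had at most $K$ labels, choosing labels from them at random would satisfy an expected fraction at least $1/K^2$ of the edges. This is impossible in a no instance. So the list of some vertex $v$ has at least $K+1$ labels.

Now cut the word into blocks and stretches of offset bits. The function $e(\langle\theta,m\rangle)$ is a product of one factor $\chi$ for each piece, with $\chi=1$ on the offset stretches. To each piece associate the matrix, indexed by the states of $A$,

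$$M(\rho,\rho')=\mathbb E\big[\chi\cdot1_{\text{the piece leads from }\rho\text{ to }\rho'}\big].$$

The pieces are independent. So the second factor of (2) is an entry of the vector obtained by applying the product of these matrices to the $\pm1$ vector of final answers. The maximum absolute row sum is a submultiplicative norm, and it is at most 1 for every $M$. It suffices to show that it is at most $1/2$ for each of the $R$ blocks $(j,r,v)$.

Let $\mathbf x$ and $\mathbf y$ be the two halves of such a block. The matrix $q^{-n}\chi(\mathbf x,\mathbf y)$ is the tensor product of the matrices $G_{\alpha_{(v,a)}}$, $a\in[n]$. By Lemma 2, at least $K+1$ of them have norm at most $n^{-1/3}$, as $n$ is large. Therefore

$$\big|\mathbb E[f(\mathbf x)f'(\mathbf y)\chi(\mathbf x,\mathbf y)]\big|\le n^{-(K+1)/3}\quad\text{whenever } |f|,|f'|\le1.\tag{3}$$

Fix $\rho$, and choose complex numbers $\omega_{\rho'}$ of modulus 1 with $\sum_{\rho'}|M(\rho,\rho')|=\sum_{\rho'}\omega_{\rho'}M(\rho,\rho')$. Let $\delta$ be the transition function. Splitting according to the state $\rho''$ reached after $\mathbf x$, this sum equals

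$$\sum_{\rho''}\mathbb E\big[1_{\delta(\rho,\mathbf x)=\rho''}\;\omega_{\delta(\rho'',\mathbf y)}\;\chi(\mathbf x,\mathbf y)\big].$$

By (3), it is at most $n^c\,n^{-(3c+1)/3}\le1/2$. ∎

The remaining frequencies hardly notice a shift by $u$, but a pointwise estimate is too weak to be summed over $B$. We use instead the triangle wave from the classical proof of Bernstein's inequality.

**Lemma 4.** *There is a function $h(t)=\sum_{k\in\mathbb Z}h_ke(kt)$ with $\sum_k|h_k|\le3\cdot2^{-\ell}$ such that $h(t)=1-e(t)$ for $\|t\|\le2^{-\ell-2}$, and $|h(t)-(1-e(t))|\le2$ for all $t$.*

*Proof.* Let $\beta=2^{-\ell-2}$. The triangle wave of period $4\beta$ that equals $t$ on $[-\beta,\beta]$ is

$$\psi(t)=\frac{8\beta}{\pi^2}\sum_{k\ge1\text{ odd}}\frac{(-1)^{(k-1)/2}}{k^2}\sin(2\pi k2^\ell t).$$

The moduli of its Fourier coefficients add up to $\beta$. Take $h=1-e(\psi)$. The sum of the moduli of the coefficients is submultiplicative, so the exponential series gives $\sum_k|h_k|\le\exp(2\pi\beta)-1\le3\cdot2^{-\ell}$. ∎

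*Proof of Proposition 4.* Let $\sigma$ satisfy every edge, and extend it arbitrarily to $[n]$. Then $c^\sigma$ is orthogonal to every constraint, and $\langle c^\sigma,u\rangle=1$. Thus $\langle c^\sigma,s(z)\rangle$ is $0$ when $b=1$ and $-1$ when $b=-1$. This proves item 1.

For item 2, the definition of the sampler gives

$$2\,\mathbb E[b\,A(z)]=\sum_{p\in B}\big(F_p(p)-F_p(p+u)\big).$$

By Fourier inversion,

$$F_p(p)-F_p(p+u)=\int\widehat F_p(\theta)\,e(\langle\theta,p\rangle)\,\big(1-e(\langle\theta,u\rangle)\big)\,d\theta .$$

Replace the last factor by $h(\langle\theta,u\rangle)$. By Lemmas 3 and 4, the integral changes by at most $2^{1-R}$. It becomes $\sum_kh_kF_p(p+ku)$. Since $|F_p(p')|\le\Pr[Z=p']$ for every $p$,

$$2\,|\mathbb E[b\,A(z)]|\le\sum_k|h_k|\sum_{p\in B}\Pr[Z=p+ku]+|B|\,2^{1-R}\le3\cdot2^{-\ell}+2^{O(n^3)-n^4}.$$

As $\ell\le n$ and $n$ is large, this is at most $2^{2-\ell}$. ∎

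## 5 The Voting Criteria Form a Strict Hierarchy

**Theorem 1.** *Assume NP ≠ RP.*

1. *For $\ell(n)=n$, the class $\mathcal C^\ell$ is fitted by weighted teams. It is not fitted by fair teams, and it is not weakly learnable by DFAs.*
2. *For an integer $a\ge0$ and $\ell(n)=\min(n,\lceil a\log n\rceil+3)$, the class $\mathcal C^\ell$ is fitted by fair teams of $O(n^{2a+16})$ members. It is not fitted by fair teams of at most $n^a$ members.*

*Proof.* The positive statements follow from Proposition 2.

Suppose that one of the excluded fitting algorithms exists, with output size at most $s=n^c$. Apply Proposition 4 with this $c$, taking $n$ large. In both items, an admissible output has $k\le\min(s,2^{\ell-3})$ members, each with at most $s$ states.

Consider a no instance, and let such a team have error $\varepsilon$. We use the discriminator argument of [14]. The quantity $b\sum_iA_i(z)$ is at least 1 on correctly classified positive words, at least 0 on correctly classified negative words, and always at least $-k$. Hence

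$$\tfrac12-\varepsilon-k\varepsilon\le\sum_i\mathbb E[b\,A_i(z)]\le k\,2^{1-\ell}\le\tfrac14 .$$

So $\varepsilon\ge1/(4k+4)\ge1/(8s)$.

Draw $24s^2$ examples, run the algorithm, and answer *yes* if it returns an admissible consistent team. A yes instance is accepted with probability at least $2/3$. By Lemma 1, a no instance is accepted with probability at most $2^{-s}$. Thus NP = RP.

Finally, suppose that a weak learner with exponent $c$ exists for $\ell=n$. On a yes instance it returns, with probability at least $2/3$, a *DFA* of error at most $1/2-n^{-c}$. On a no instance every *DFA* it can write has error at least $1/2-2^{-n}$. Testing the output on $O(n^{2c})$ fresh examples distinguishes the two cases, so again NP = RP. ∎

Two details of the teams of [10] can be accommodated.

*Consistent members.* In [10] every member is consistent with the sample. We can modify each member returned by Algorithm 1 so that it gives the right label on the sample words and is unchanged elsewhere. This adds at most as many states as the prefix tree of the sample has, and it does not change the language of the team. So the class of item 1 is PAC learnable by weighted teams of consistent *DFAs*. Even so, no efficient rule can always extract from them an automaton that does noticeably better than a coin.

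*Weights inverse to the size.* This criterion is as strong as arbitrary weights if members need not be minimum. Choose distinct primes $q_1,\dots,q_r$, of polynomial magnitude and larger than all the member sizes, whose product $Q$ exceeds every weight. By the Chinese remainder theorem, each weight $w$ satisfies $w/Q=\sum_ia_i/q_i-a_0$ with integers $0\le a_i<q_i$ and $0\le a_0\le r$. Replace the member by $a_i$ copies padded to $q_i$ states, for each $i$, and by $a_0q_1$ copies of its complement padded to $q_1$ states. The new team has polynomial size, and its vote is the old one divided by $Q$.

## 6 Weighted Teams Do Not Fit All Automata

A *threshold automaton* with $d$ states has rational vectors $\iota,\omega$ of dimension $d$, rational $d\times d$ matrices $M_0,M_1$ and a rational threshold. It accepts $z_1\cdots z_N$ if $\iota^\top M_{z_1}\cdots M_{z_N}\omega$ exceeds the threshold. *NFAs* and probabilistic automata with a cut point are special cases. So are weighted teams, by taking block diagonal matrices.

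We use two known results.

**Proposition 5.** [7, 8] *For every constant $\Gamma>1$ the following is NP-hard. Given a $k\times N$ matrix $G$ of rank $k$ over $\mathbb F_2$ and an integer $t\ge1$, distinguish whether $v^\top G$ has Hamming weight at most $t$ for some $v\ne0$, or greater than $\Gamma t$ for all $v\ne0$.*

**Proposition 6.** [9] *Take a finite family of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. After applying a suitable invertible linear map and normalizing, the resulting unit vectors $a$ satisfy $\mathbb E[aa^\top]=\mathrm{Id}/d$.*

A random element $\Delta$ of $V=\mathbb F_2^r$ is *$\lambda$-biased* if $|\mathbb E(-1)^{\langle w,\Delta\rangle}|\le\lambda$ for all $w\neq0$.

**Lemma 5.** *Let $M$ be a real matrix indexed by $V\times V$, with rank at most $d$ and no zero entry. Let $X$ be uniform in $V$, and let $\Delta_+,\Delta_-$ be $\lambda$-biased and independent of $X$. Then*

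$$\Pr[M(X,X+\Delta_+)<0]+\Pr[M(X,X+\Delta_-)>0]\ge1/d-2\lambda .$$

*Proof.* We may take $d$ to be the rank. Factor $M$ in dimension $d$, perturb the row vectors into general position without changing any sign, and apply Proposition 6. Applying the inverse transpose to the column vectors and normalizing, we obtain unit vectors $a_x,a'_y$ such that $P(x,y)=\langle a_x,a'_y\rangle$ has the sign of $M(x,y)$. The mean of $P^2$ over $V\times V$ is $1/d$.

Let $f,f'$ be functions on $V$ whose values are unit vectors. Fourier expansion, the Cauchy–Schwarz inequality and Parseval's identity give

$$\big|\mathbb E\langle f(X),f'(X+\Delta_\pm)\rangle-\langle\mathbb Ef,\mathbb Ef'\rangle\big|\le\lambda .$$

Write $P_\pm=P(X,X+\Delta_\pm)$. Applying this bound to $a,a'$ gives $\mathbb EP_+-\mathbb EP_-\le2\lambda$. Applying it to $a\otimes a$ and $a'\otimes a'$ gives $\mathbb E|P_\pm|\ge\mathbb EP_\pm^2\ge1/d-\lambda$.

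Let $\varepsilon_+,\varepsilon_-$ be the two probabilities in the statement. Since $|P|\le1$, we have $\pm\mathbb EP_\pm\ge1/d-\lambda-2\varepsilon_\pm$. Adding these two inequalities finishes the proof. ∎

Pairs $(X,X+\Delta)$ are the expander generator of [16]. Small bias was used for hardness of learning in [13], and the minimum distance problem was used to hide a bit in [4].

**Theorem 2.** *Unless NP = RP, the class of all DFAs with at most $n$ states, on words of length $n$, is not fitted by threshold automata. In particular, it is not fitted by weighted teams.*

*Proof.* Suppose it is fitted with size at most $n^c$, where $c\geq1$. Let $\delta=1/50$, and choose a rational $\eta>0$ with $2\eta^\delta\le2^{-9c}$. Take an instance of Proposition 5 with $\Gamma=\eta^{-2}$; we may assume that $N$ is large. Put $T=\lceil\log N\rceil$, $n=N^3$ and $s=n^c$. Then

$$2^T\eta^{\delta T}\le s^{-3}.\tag{4}$$

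*The noise.* Let $\rho$ be a power of $1/2$ with $\eta/(2t)<\rho\le\eta/t$. A *noise vector* is $G\zeta\in\mathbb F_2^k$, where the entries of $\zeta\in\mathbb F_2^N$ are independently 1 with probability $\rho$. If $v^\top G$ has weight at most $t$, then $\Pr[v^\top G\zeta=1]\le\eta$. If its weight exceeds $\Gamma t$, then

$$0\le\mathbb E(-1)^{v^\top G\zeta}\le(1-2\rho)^{\Gamma t}\le\exp(-1/\eta)\le\eta .$$

*An auxiliary code.* We need a subspace $H\subseteq\mathbb F_2^T$ whose dual has no nonzero vector of weight at most $\delta T$, and a vector $h$ at distance greater than $2\delta T$ from $H$. Hamming balls of radii $\delta T$ and $2\delta T$ have at most $2^{0.15T}$ and $2^{0.25T}$ points. So the span of $\lceil T/2\rceil$ random vectors has the first property with probability at least $1-2^{-0.35T}$, and $h$ exists by counting. As $2^T\le2N$, we can check $H$ and find $h$ by exhaustive search.

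*The examples.* Fix a unit vector $f\in\mathbb F_2^k$. Choose independently three $k\times T$ matrices: $X$ is uniform, the columns of $J$ are independent noise vectors, and the rows of $U$ are independent uniform elements of $H$. Put

$$\Delta_+=J+U,\qquad\Delta_-=J+U+fh^\top .$$

For a uniform label $b$, the word lists $X$, then $Y=X+\Delta_b$, and is padded with zeros to length $n$.

*Suppose some $v\neq0$ gives weight at most $t$.* For some $f$ we have $v^\top f=1$. A *DFA* with at most $2^T(2kT+1)\le n$ states computes $v^\top(X+Y)\in\mathbb F_2^T$, and accepts if this vector is within distance $\delta T$ of $H$. It is right whenever $v^\top J$ has weight at most $\delta T$. So its error is at most $2^T\eta^{\delta T}\le s^{-3}$.

*Suppose every $v\ne0$ gives weight greater than $\Gamma t$.* Consider the character given by a nonzero $k\times T$ matrix $W$. Its mean on $U$ is zero unless all the rows of $W$ lie in the dual of $H$. In that case $W$ has more than $\delta T$ nonzero columns, and its mean on $J$ is at most $\eta^{\delta T}$. By (4), $\Delta_+$ and $\Delta_-$ are $s^{-3}$-biased.

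Now take a threshold automaton of size at most $s$. Its value on the word, as a matrix indexed by $(X,Y)$, has rank at most $s$. Subtract a constant slightly above the threshold. The result has rank at most $s+1$, has no zero entry, and is positive exactly on the accepted words. By Lemma 5, the error is at least $1/(2s+2)-s^{-3}\ge1/(8s)$.

*The reduction.* For each of the $k$ choices of $f$, run the fitting algorithm on $24s^2$ examples. Accept if some run returns a consistent hypothesis of size at most $s$. In the first case this happens with probability at least $2/3-24/s$. In the second, by Lemma 1, it happens with probability at most $k2^{-s}$. Thus NP = RP. ∎

## 7 Conclusions

Single automata, fair teams and weighted teams fit strictly increasing families of classes of *DFAs* if and only if NP ≠ RP. Under the same assumption, no fixed polynomial bound on the number of members exhausts the power of fair vote, and weighted vote does not reach all *DFAs*. In every separation the target is a single small automaton, so the advantage of teams is purely computational.

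These results are asymptotic and concern worst case samples. The successful teams come from linear programming, and we do not claim that the state merging algorithm of [10] finds them. Our lower bound for single automata holds in the PAC model. Those for teams concern fitting: they force an error inversely proportional to the size of the team. We leave open whether NP ≠ RP also excludes PAC learning of *DFAs* by teams whose size may be an arbitrary polynomial in $1/\varepsilon$.
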